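\documentclass[11pt]{article}
\usepackage{a4,amssymb,amsmath}

\def\eins{\mathbf{1}}
\def\T{^{\sf T}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cc}{{\bf c}}
\newcommand{\ii}{{\rm i}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cO}{{\cal O}}
\newcommand{\qed}{\qquad\mbox{$\square$}}
\newcommand{\proof}{\noindent{\bf Proof:} }

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Node Ordering in Peer Triplets and General Linear Methods:\\
A Sharp Order Barrier for AN-Stability and None for A-Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the sequence in which a time integrator visits its nodes
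limits its order. The width of a method is the largest number of nodes spanned by a
backward jump in time or by a block of coupled stages. We prove that a strictly
zero-stable general linear method of width $k$ has order at most $2k$ if it is
AN-stable, even if only near the origin. The numbers of stages and of stored values
are arbitrary. In particular, diagonally implicit methods of this kind with
nondecreasing nodes cannot exceed order two. For every $k$, the bound is attained by
algebraically stable, diagonally implicit general linear methods of stage order $2k$.
They are obtained from a Hankel criterion for nodes and weights. On arbitrary grids,
we prove a lower error bound for contractive schemes of width $k$ and stage order $k$
which is attained by the Gauss method. A-stability, in contrast, is subject to no such
barrier. With sufficiently many stages, there are Peer triplets of any forward and
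adjoint order with increasing equidistant nodes, positive weights, and an L-stable,
singly diagonally implicit standard method.
\end{abstract}

\section{Introduction}
Time integrators for optimal control problems with stiff ODE constraints have to meet
several demands at once. Their stages should be computable one after the other, since
each of them is a large nonlinear system. The state and the discrete adjoint should
both have high order, and stability should not restrict the stepsize. The weights
should be positive, so that the discrete controls minimize the Hamiltonian
\cite{Hager}. It is also natural to let the stages follow each other in time.

Lang and Schmitt \cite{LS20,LS22} have designed Peer triplets for problems of the form
\begin{align}\label{ocp}
\mbox{minimize } C\big(y(T)\big)\quad\mbox{subject to}\quad
y'=f(y,u),\quad y(0)=y_0,\quad u(t)\in U_{ad}.
\end{align}
With $h=T/(N+1)$, $t_n=nh$, stages $Y_{ni}\approx y(t_n+c_ih)$ and controls $U_{ni}$,
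$i=1,\ldots,s$, a triplet reads
\begin{align}\label{triplet}
\begin{split}
A_0Y_0&=a\,y_0+hK_0F(Y_0,U_0),\\
A_nY_n&=B_nY_{n-1}+hK_nF(Y_n,U_n),\quad 1\le n\le N,\qquad y_h(T)=w\T Y_N.
\end{split}
\end{align}
Kronecker products are suppressed, and an optional explicit term in the first step is
omitted. The steps $1\le n<N$ use one standard method $(A,B,K)$ with lower triangular
$A$ and diagonal $K$. The starting and end methods may have full matrices.

The numerical searches in \cite{LS22} produced an unexplained pattern. The two triplets
with increasing nodes reach the stability angles $73.35^\circ$ and $84^\circ$ only. All
four A-stable triplets have nodes that jump backward in time, and all four have
negative entries in $K$. Later work on these methods imposes positivity
\cite{LS23} and develops estimates in sectors \cite{LS26}. We are not aware of a
published A-stable triplet of order three or more with a diagonally implicit standard
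method and positive weights. This raises the question whether high order and stability
force a method to go backward in time.

The answer depends on the stability concept. In \eqref{triplet}, the optimizer chooses
a separate control, and hence a separate Jacobian, for each stage. The corresponding
test equation is $y'=\lambda(t)y$. It leads to AN-stability, which is closely tied to
algebraic stability \cite{BB,Butcher,Hill}. The classical barriers count stages or apply
to special classes. A-stable linear multistep methods have order at most two
\cite{Dahlquist}. By the Daniel--Moore theorem \cite{WHN}, A-stable methods with $s$
stages have order at most $2s$. Algebraically stable Runge-Kutta methods have order at
most four if they are diagonally implicit \cite{Hairer}, and at most two if their
coefficients are nonnegative \cite{GGH}. On the constructive side, Hewitt and Hill
\cite{HH} found algebraically stable, diagonally implicit general linear methods of
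order four and stage order two. Schmitt \cite{Schmitt} proved the existence of A-stable
Peer methods of order $s-1$ for all $s$, with diagonally implicit examples for $s=3,4$.
None of these results relates the order to the sequence of the nodes.

The present work establishes such a relation. We measure the departure from
chronological order by an integer $k$, the width, and prove the following results for
strictly zero-stable methods.
\begin{itemize}
\item The highest order of a locally AN-stable general linear method of width $k$ is
exactly $2k$, and it is attained by diagonally implicit methods
(Theorems~\ref{Tbarrier} and \ref{Tsharp}). For nondecreasing nodes and diagonally
implicit stages, Dahlquist's bound two therefore holds for any number of stages.
\item For positive weights, the nodes and weights which admit locally AN-stable,
diagonally implicit methods of order $2k$ are described by Hankel matrices of size $k$.
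Semidefiniteness is necessary and definiteness is sufficient (Theorem~\ref{THankel}).
\item With sufficiently many stages, A-stability is compatible with increasing nodes,
positive weights and any forward and adjoint order (Theorem~\ref{Ttriplet}).
\end{itemize}

The outline is as follows. Section~2 introduces the methods and their width. Section~3
derives a positivity property from stability and order. Section~4 contains the barrier,
a version for arbitrary grids, and a consequence for optimal control. The
constructions follow in Section~5. Section~6 gives examples, and Section~7 is a summary.

\section{The Methods and Their Width}
For $y'=f(t,y)$ we consider general linear methods with real coefficients,
\begin{align}\label{glm}
Y_n=\cU y^{[n]}+h\cA F_n,\quad y^{[n+1]}=\cV y^{[n]}+h\cB F_n,\quad
F_n=\big(f(t_n+c_ih,Y_{ni})\big)_{i=1}^s.
\end{align}
All methods are assumed to be \emph{strictly zero-stable} and consistent. This means
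that one is a simple eigenvalue of $\cV$, that all other eigenvalues lie in the open
unit disc, and that
\begin{align}\label{cons}
\cV\xi=\xi,\quad \ell\T\cV=\ell\T,\quad \ell\T\xi=1,\quad \cU\xi=\eins,\quad
b\T\eins=1,\quad\mbox{where } b\T:=\ell\T\cB.
\end{align}
The numbers $b_i$ are the \emph{weights}. All consistent Runge-Kutta methods belong to
this class. So do the standard methods of \cite{LS22}, with $y^{[n]}=Y_{n-1}$,
$\cU=\cV=A^{-1}B$ and $\cA=\cB=A^{-1}K$. We use their normalization
$\eins\T A=\eins\T B$, $\eins\T A\eins=1$, which gives $\xi=\eins$,
$\ell\T=\eins\T A$ and $b=K\eins$.

We number the stages of all steps consecutively by $j=ns+i\in\mathbb Z$ and put
$\tau_j:=n+c_i$ and $b_j:=b_i$. Let $\cA$ be block lower triangular with $\nu$ diagonal
blocks. Each block is one nonlinear system, and $\nu=s$ for diagonally implicit
methods. The last index of a block is called a \emph{cut}.

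The \emph{width} is the smallest integer $k\ge1$ with the following property: if stage
$j$ belongs to the block of stage $j'$ or to an earlier one, and if
$\tau_j\ge\tau_{j'}$, then $[\tau_{j'},\tau_j]$ contains at most $k$ different nodes. A
diagonally implicit method has width one if and only if
\begin{align}\label{ordered}
c_1\le c_2\le\cdots\le c_s\le c_1+1.
\end{align}
The Gauss method with $k$ stages has width $k$.

A method has \emph{order} $p$ if there is a starting map $S_h(t,y)$ such that, for
smooth $f$, the choice $y^{[0]}=S_h(0,y_0)$ gives $y^{[n]}=S_h(t_n,y(t_n))+O(h^p)$ on
bounded intervals. We only ask that $S_h$ stays bounded as $h\to0$, that it inherits
any period of $f$ in $t$, and that $S_h(t,y+d)=S_h(t,y)+\xi\otimes d$ whenever
$f(t,y+d)\equiv f(t,y)$. Exact solution values, Taylor polynomials and Runge-Kutta
starting procedures have these properties. No stage order is required.

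A method is \emph{locally AN-stable} if there is $\eta_0>0$ such that all solutions of
\eqref{glm} with $hF_j=z_jY_j$ remain bounded, for every sequence with
$|z_j|\le\eta_0$ and ${\rm Re}\,z_j\le0$. Like the controls in \eqref{triplet}, the
$z_j$ are independent even at equal nodes. This property follows from \emph{algebraic
stability}, which demands a positive definite matrix $G$ and numbers $d_i\ge0$ with
\[
\|y^{[n+1]}\|_G^2-\|y^{[n]}\|_G^2\le 2h\sum_{i=1}^s d_i\,{\rm Re}\langle Y_{ni},F_{ni}\rangle
\quad\mbox{for all } y^{[n]},F_n.
\]

Finally, we recall the order conditions of \cite[Section~3.1]{LS22} for triplets with
diagonal matrices $K_n$. Let $\Pi_d$ denote the real polynomials of degree at most $d$,
and let $\pi(\cc)=(\pi(c_i))_{i=1}^s$. Forward local order $q$ means that, for all
$\pi\in\Pi_{q-1}$ and $1\le n\le N$,
\begin{align}\label{fwd}
\begin{split}
A_0\pi(\cc)&=a\pi(0)+K_0\pi'(\cc),\qquad w\T\pi(\cc)=\pi(1),\\
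A_n\pi(\cc)&=B_n\pi(\cc-\eins)+K_n\pi'(\cc).
\end{split}
\end{align}
Adjoint local order $q$ means that, for the same $\pi$ and $0\le n<N$,
\begin{align}\label{adj}
A_n\T\pi(\cc)=B_{n+1}\T\pi(\cc+\eins)-K_n\pi'(\cc),\qquad
A_N\T\pi(\cc)=w\pi(1)-K_N\pi'(\cc).
\end{align}
A standard method of forward local order $q$ is \emph{superconvergent of order} $q$ if,
in addition, its residual in \eqref{fwd} for $\pi=t^q$ is orthogonal to $\eins$.

\section{Stability and Error Analysis}
\subsection{A Necessary Condition for Stability}
For $h=1$, the stages respond to prescribed values $F_j$ through the operator
\[
(\cR F)_n:=\cA F_n+\sum_{l\ge1}\cU\cV^{l-1}\cB F_{n-l}.
\]
Its entries are bounded. If $J$ is a cut, the components $(\cR F)_j$ with $j\le J$
depend only on the $F_j$ with $j\le J$. The following lemma adapts the argument of
Burrage and Butcher \cite{BB}; see also \cite{Butcher,Hill}.

\begin{lemma}\label{Lpos}
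A locally AN-stable method has weights $b_j\ge0$ and satisfies
\begin{align}\label{pos}
2\sum_j b_jF_j(\cR F)_j\ge\Big(\sum_j b_jF_j\Big)^2
\end{align}
for all real sequences $F$ with finite support.
\end{lemma}
\proof Let $F$ be supported in the steps $0,\ldots,m_0-1$, put $z_j=\eta F_j$, and
write $y^{[m]}=\cM_m(\eta)y^{[0]}$. For $y^{[0]}=\xi$ we have
$Y_j=1+\eta(\cR F)_j+O(\eta^2)$ and $\ell\T y^{[m_0]}=1+\sum_jb_jz_jY_j$. Hence
\begin{align}\label{rho}
\varrho(\eta):=\ell\T\cM_{m_0}(\eta)\xi
=1+\eta\sum_jb_jF_j+\eta^2\sum_jb_jF_j(\cR F)_j+O(\eta^3).
\end{align}
As $m\to\infty$, the matrix $\cM_m=\cV^{m-m_0}\cM_{m_0}$ tends to
$\xi\ell\T\cM_{m_0}$, which has rank one and the eigenvalue $\varrho(\eta)$. If
$|\varrho(\eta)|>1$, repeating the values $z_j$ with a long period $m$ produces an
exponentially growing solution. So $|\varrho(\eta)|\le1$ whenever the $z_j$ are
admissible. Small imaginary $\eta$ give \eqref{pos}. A unit vector $F$ and small
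$\eta<0$ give $b_j\ge0$.\qed

\subsection{Order Conditions}
The relative stage errors $\varepsilon_i(z)$ for the solution $e^{zt}$ are defined by
\begin{align}\label{eps}
\big(1+\varepsilon_i(z)\big)e^{zc_i}
=z\Big[\big(\cA+\cU(e^zI-\cV)^{-1}\cB\big)e^{z\cc}\Big]_i .
\end{align}
They are real analytic near zero, with $\varepsilon_i(0)=0$ by \eqref{cons}. We extend
them periodically to all indices $j$. For small $z>0$, the operator $\cR$ maps the
sequence $ze^{z\tau_j}$ to $(1+\varepsilon_j(z))e^{z\tau_j}$.

\begin{lemma}\label{Lorder}
A method of order $p$ satisfies
\[
\sum_{i=1}^sb_i\varepsilon_i(z)=O(z^p),\qquad\sum_{i=1}^sb_i\varepsilon_i(z)^2=O(z^p).
\]
\end{lemma}
\proof We apply $M\ge3$ steps of size $h=2\pi/M$ to the complex system
\[
y'=\ii e^{\ii t},\qquad v_1'=e^{-\ii t}y,\qquad v_2'=e^{-2\ii t}y^2,
\]
with the solution $y=e^{\ii t}$, $v_1=v_2=t$. The properties of $S_h$ give
\begin{align}\label{period}
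y^{[M]}-y^{[0]}=O(h^p),\qquad v_l^{[M]}-v_l^{[0]}=2\pi\xi+O(h^p),\quad l=1,2.
\end{align}
Put $z=\ii h$ and $\hat y=z(e^zI-\cV)^{-1}\cB e^{z\cc}=O(1)$. Then
$y^{[n]}=e^{nz}\hat y+d_0\xi+\cV^nd$ with $d_0=O(1)$ and $\ell\T d=0$. The first
relation in \eqref{period} reads $(\cV^M-I)d=O(h^p)$. Since $\cV^M\to0$ on the kernel
of $\ell\T$, it follows that $d=O(h^p)$. Thus
$Y_j=(1+\varepsilon_j(z))e^{z\tau_j}+d_0+O(h^p)$. The sums of $e^{-nz}$ and $e^{-2nz}$
over $n=0,\ldots,M-1$ vanish, so that $d_0$ drops out of
\[
\ell\T\big(v_l^{[M]}-v_l^{[0]}\big)=h\sum_{j=1}^{Ms}b_je^{-lz\tau_j}Y_j^l
=2\pi\sum_{i=1}^sb_i\big(1+\varepsilon_i(z)\big)^l+O(h^p).
\]
By \eqref{period}, $\sum_ib_i(1+\varepsilon_i(z))^l=1+O(z^p)$ for $l=1,2$ along
$z=2\pi\ii/M$. By analyticity this holds for all small $z$, and both assertions
follow.\qed

\medskip
We shall use the conditions
\begin{align}\label{acc}
\varepsilon_i(z)=O(z^{k+1})\ \mbox{ if } b_i\ne0,\qquad
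b\T\varepsilon(z)=\gamma z^{2k}+O(z^{2k+1}),
\end{align}
where $\gamma$ is the error constant. Lemmas~\ref{Lpos} and \ref{Lorder} show that
\emph{a locally AN-stable method of order $2k+1$ satisfies \eqref{acc} with
$\gamma=0$}. Indeed, for real $z$ all terms $b_i\varepsilon_i(z)^2$ are nonnegative, so
each of them is $O(z^{2k+1})$.

\subsection{Hankel Forms}
Nodes and weights alone determine the functions
\[
m_J(z):=z\sum_{j\le J}b_je^{z\tau_j}=\frac z{1-e^{-z}}\sum_{j=J-s+1}^Jb_je^{z\tau_j},
\qquad z>0,
\]
which extend analytically to $z=0$. For polynomials $\phi$ we define the linear
functionals $\mu_J(\phi):=\big(\phi(\partial_z)m_J\big)(0)$. From
$m_J-m_{J-1}=b_Jze^{z\tau_J}$ and $m_{J+s}=e^zm_J$ we obtain
\begin{align}\label{mu}
\mu_J(1)=1,\qquad \mu_J(\phi)-\mu_{J-1}(\phi)=b_J\phi'(\tau_J),\qquad
\mu_{J+s}(\phi)=\mu_J\big(\phi(\cdot+1)\big).
\end{align}
The number $\mu_J(\pi^2)$ plays the role of the energy which the method has stored
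after stage $J$ when it follows the solution $\pi$. The next lemma makes this precise.

\begin{lemma}\label{LHankel}
Let \eqref{pos} and \eqref{acc} hold with some $k\ge1$, and put
$\Gamma:=(-1)^{k-1}(k!)^2\gamma$. Then, for every cut $J$ and every real polynomial
$\pi=\sum_{l=0}^k\pi_lt^l$,
\[
\mu_J(\pi^2)+\Gamma\pi_k^2\ge0.
\]
\end{lemma}
\proof Let $\Delta_\delta$ be the forward difference with increment $\delta>0$, and put
\[
\Lambda g:=\sum_{l=0}^k\pi_l\,\delta^{-l}(\Delta_\delta^lg)(\delta).
\]
This is a combination of $g(\delta),\ldots,g((k+1)\delta)$ with real coefficients of
size $O(\delta^{-k})$. For $g$ analytic near zero, $\Lambda g$ is bounded by a fixed
multiple of the $C^k$-norm of $g$, and it tends to $(\pi(\partial)g)(0)$ as
$\delta\to0$. A superscript on $\Lambda$ will name the variable.

Take $F_j=\Lambda^z[ze^{z\tau_j}]$ for $j\le J$ and $F_j=0$ otherwise. This sequence is
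summable, so \eqref{pos} applies by approximation. Since $J$ is a cut,
$(\cR F)_j=\Lambda^z[(1+\varepsilon_j(z))e^{z\tau_j}]$ for $j\le J$. After
symmetrization, we get
\[
0\le\Lambda^z\Lambda^\zeta\sum_{j\le J}b_je^{(z+\zeta)\tau_j}
\big(z+\zeta+\zeta\varepsilon_j(z)+z\varepsilon_j(\zeta)\big).
\]
The functions $g_j(\sigma)=e^{\sigma\tau_j}/(1-e^{-\sigma})-1/\sigma$ are analytic at
zero, and the sum equals
\[
m_J(z+\zeta)+\frac{\zeta\,b\T\varepsilon(z)+z\,b\T\varepsilon(\zeta)}{z+\zeta}
+\sum_{j=J-s+1}^Jb_jg_j(z+\zeta)\big(\zeta\varepsilon_j(z)+z\varepsilon_j(\zeta)\big).
\]
We apply $\Lambda^z\Lambda^\zeta$ to these three terms and let $\delta\to0$. The first
one gives $\mu_J(\pi^2)$. In the third, $\Lambda^\zeta[\zeta g_j(z+\zeta)]$ is
uniformly bounded and $b_j\varepsilon_j(z)=O(\delta^{k+1})$. Hence this part and its
mirror image contribute $O(\delta)$. At the evaluation points, the second term is
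\[
\gamma z\zeta\,\frac{z^{2k-1}+\zeta^{2k-1}}{z+\zeta}+O(\delta^{2k+1})
=\gamma\sum_{l=1}^{2k-1}(-1)^{l-1}z^l\zeta^{2k-l}+O(\delta^{2k+1}).
\]
The remainder contributes $O(\delta)$. Of the monomials, only $z^k\zeta^k$ survives in
the limit, and it gives $\Gamma\pi_k^2$.\qed

\section{The Sequence of the Nodes Restricts the Order}
\subsection{The Barrier}
The idea is to test $\mu_J$ with polynomials of degree $2k+1$ which move to the right
with the nodes, and whose derivatives vanish at the nodes currently in use.

Let $\cdots<x_0<x_1<\cdots$ be the different values of the $\tau_j$, and let the width
be at most $k$. We number the blocks by $l$, with cuts $J_l$ and $J_0=0$. Let $x_{r_l}$
be the largest node among the stages $j\le J_l$. The sequence $r_l$ is nondecreasing.
By the definition of the width, every node of block $l$ is a zero of the polynomial
$\omega_l$ in
\begin{align}\label{window}
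\omega_l(t):=\prod_{i=0}^{k-1}(t-x_{r_l-i}),\qquad
a_l:=\frac{x_{r_l-k+1}+x_{r_l}}2,\qquad \phi_l(t):=\int_{a_l}^t\omega_l(\sigma)^2d\sigma .
\end{align}
The differences $\phi_l-\phi_{l+1}$ belong to $\Pi_{2k}$.

\begin{lemma}\label{Lwindow}
There are points $\theta_l\in[a_l,a_{l+1}]$ such that
\[
\mu(\phi_l-\phi_{l+1})\ge\phi_l(\theta_l)-\phi_{l+1}(\theta_l)
\]
for every linear functional $\mu$ on $\Pi_{2k}$ with $\mu(1)=1$ and $\mu(\pi^2)\ge0$
for all $\pi\in\Pi_k$.
\end{lemma}
\proof We move the window of zeros one node at a time. A single move replaces the zero
$\alpha=x_{r-k+1}$ by $\beta=x_{r+1}$. If $\tilde\omega$ is the common factor, the old
square minus the new one equals
\[
\tilde\omega(t)^2(\beta-\alpha)(2t-\alpha-\beta).
\]
The point $(\alpha+\beta)/2$ lies between the midpoints of the two windows. Summing
over the moves from $r_l$ to $r_{l+1}$ shows that $\phi_l-\phi_{l+1}$ is nonincreasing
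on $(-\infty,a_l]$ and nondecreasing on $[a_{l+1},\infty)$. So it attains its global
minimum at some $\theta_l\in[a_l,a_{l+1}]$. After subtracting this minimum, we have a
nonnegative polynomial in $\Pi_{2k}$, which is a sum of two squares from $\Pi_k$.\qed

\medskip
We also need the extremal property of the Legendre polynomials. Every monic $\omega$ of
degree $k$ satisfies
\begin{align}\label{legendre}
\int_\alpha^\beta\omega(t)^2dt\ge E_k(\beta-\alpha)^{2k+1}\quad(\alpha\le\beta),\qquad
E_k:=\frac{(k!)^4}{(2k)!\,(2k+1)!}.
\end{align}

\begin{theorem}\label{Tbarrier}
Consider a consistent, strictly zero-stable method \eqref{glm} of width at most $k$
with $\nu$ blocks per step.
\begin{itemize}
\item[a)] If the method is locally AN-stable, its order is at most $2k$.
\item[b)] If it satisfies \eqref{pos} and \eqref{acc}, then
\begin{align}\label{constant}
(-1)^{k-1}\gamma\ge\frac{(k!)^2}{(2k)!\,(2k+1)!}\;\nu^{-2k}.
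\end{align}
\end{itemize}
\end{theorem}
\proof We begin with b). Since $\phi_l'$ vanishes at the nodes of block $l$, \eqref{mu}
gives $\mu_{J_l}(\phi_l)=\mu_{J_{l-1}}(\phi_l)$. Periodicity gives
$\phi_{\nu+1}(t)=\phi_1(t-1)$. Therefore
\begin{align}\label{telescope}
\sum_{l=1}^\nu\mu_{J_l}(\phi_l-\phi_{l+1})=\mu_0(\phi_1)-\mu_s(\phi_{\nu+1})=0.
\end{align}
For $\phi\in\Pi_{2k}$, let $\tilde\mu_l(\phi)$ be $\mu_{J_l}(\phi)$ plus $\Gamma$ times
the coefficient of $t^{2k}$ in $\phi$. By Lemma~\ref{LHankel}, these functionals
satisfy the assumptions of Lemma~\ref{Lwindow}. The polynomials $\phi_l-\phi_{l+1}$ add
up to $\phi_1(t)-\phi_1(t-1)=t^{2k}+\cdots$. With \eqref{telescope} and
$\theta_0:=\theta_\nu-1$, we obtain
\[
\Gamma=\sum_{l=1}^\nu\tilde\mu_l(\phi_l-\phi_{l+1})
\ge\sum_{l=1}^\nu\big(\phi_l(\theta_l)-\phi_{l+1}(\theta_l)\big)
=\sum_{l=1}^\nu\int_{\theta_{l-1}}^{\theta_l}\omega_l(t)^2dt .
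\]
Here $\theta_{l-1}\le a_l\le\theta_l$, and the lengths of the $\nu$ intervals add up to
one. By \eqref{legendre} and convexity, $\Gamma\ge E_k\nu^{-2k}$. This is
\eqref{constant}.

A locally AN-stable method of order $2k+1$ would satisfy \eqref{pos}, and \eqref{acc}
with $\gamma=0$. This contradicts b) and proves a).\qed

\begin{remark}
For $\nu=1$, the right-hand side of \eqref{constant} is the constant of the
Daniel--Moore theorem \cite[Section~V.4]{HW}, with the width in place of the number of
stages. For $k=\nu=1$, it is Dahlquist's value $1/12$. For $k=1$,
Lemma~\ref{Lwindow} rests on the monotonicity of $t^3$, which Blanes and Casas
\cite{BC} used to show that splitting methods of order three need negative steps.
\end{remark}

\subsection{Arbitrary Grids}
The argument does not depend on constant stepsizes or fixed coefficients. We write a
whole computation on $[0,T]$, including its start, in the form
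\begin{align}\label{whole}
Y_j=y_0+\sum_ia_{ji}F_i,\qquad y_h(T)=y_0+\sum_jb_jF_j,\qquad F_j=f(\tau_j,Y_j),
\end{align}
with finitely many nodes $\tau_j\in[0,T]$. The matrix $(a_{ji})$ is block lower
triangular with $\nu$ blocks in total, and the width is defined as before. Stage order
$k$ means that $\sum_ia_{ji}\pi'(\tau_i)=\pi(\tau_j)-\pi(0)$ for all $\pi\in\Pi_k$. For
$k=1$ this is only the usual definition of the nodes as row sums.

\begin{theorem}\label{Tgrid}
Let the scheme \eqref{whole} have width at most $k$ and stage order $k$. Assume that
$|y_h(T)|\le|y_0|$ for $F_j=\ii u_jY_j$ and all sufficiently small real $u_j$. Then
there is a monic polynomial $\omega$ of degree $k$, with all zeros in $[0,T]$, such
that the error for $y'=\omega(t)^2$ satisfies
\[
y(T)-y_h(T)\ge E_k\,T^{2k+1}\nu^{-2k}.
\]
For $\nu$ equal steps of the $k$-stage Gauss method, equality holds for every such
$\omega$.
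\end{theorem}
\proof If there are fewer than $k$ different nodes, we let $\omega$ vanish at all of
them and use \eqref{legendre}. Otherwise we number the nodes $x_1<x_2<\cdots$ and use
\eqref{window} with $r_l$ replaced by $\max\{r_l,k\}$. In this proof, let
\[
\mu_l(\phi):=\phi(0)+\sum_{j\le J_l}b_j\phi'(\tau_j).
\]
The expansion \eqref{rho} shows that \eqref{pos} holds with $\cR=(a_{ji})$. For
$\pi\in\Pi_k$, take $F_j=\pi'(\tau_j)$ for $j\le J_l$ and $F_j=0$ otherwise. The stage
order then gives
\[
\mu_l(\pi^2)=\pi(0)^2+2\sum_jb_jF_j\big(\pi(0)+(\cR F)_j\big)
\ge\Big(\pi(0)+\sum_jb_jF_j\Big)^2\ge0 .
\]
The error for $\omega=\omega_\nu$ is $\phi_\nu(T)-\mu_\nu(\phi_\nu)$. Since
$\mu_l(\phi_l)=\mu_{l-1}(\phi_l)$, it equals
\[
\phi_\nu(T)-\phi_1(0)+\sum_{l=1}^{\nu-1}\mu_l(\phi_l-\phi_{l+1})
\ge\sum_{l=1}^\nu\int_{\theta_{l-1}}^{\theta_l}\omega_l(t)^2dt,
\]
by Lemma~\ref{Lwindow}, where $0=:\theta_0\le\theta_1\le\cdots\le\theta_\nu:=T$. The
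bound follows from \eqref{legendre} and convexity. The Gauss rule on an interval of
length $h$ has the error $E_kh^{2k+1}$ for every monic polynomial of degree $2k$. This
gives the last assertion.\qed

\subsection{A Consequence for Optimal Control}
The instability behind Theorem~\ref{Tbarrier} occurs for arbitrarily small $z_j$. An
optimizer can therefore exploit it even in a nonstiff problem. Consider
\begin{align}\label{bilinear}
\mbox{minimize } -|y(T)|^2\quad\mbox{subject to}\quad y'=\ii uy,\quad y(0)=1,\quad
u(t)\in[-1,1].
\end{align}
Every control gives the value $-1$.

\begin{corollary}\label{Cvalue}
Let the standard method of a Peer triplet be strictly zero-stable, of width $k$, and
superconvergent of order $q>2k$. Let $A_0,A_N$ be nonsingular, and let \eqref{fwd} hold
for constant $\pi$. Then there is $c>0$ such that the discrete optimal value of
\eqref{bilinear} is at most $-1-ch$ for all sufficiently small $h$.
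\end{corollary}
\proof For a Peer method, \eqref{eps} reads
\[
\big(\varepsilon_i(z)e^{zc_i}\big)_{i=1}^s=-(A-e^{-z}B)^{-1}(A-e^{-z}B-zK)e^{z\cc}.
\]
Since $(A-e^{-z}B)^{-1}=z^{-1}\eins\eins\T+O(1)$, superconvergence gives
$\varepsilon(z)=O(z^q)$. So \eqref{acc} holds with $\gamma=0$. By
Theorem~\ref{Tbarrier}b), some $F$ with $|F_j|\le1$ violates \eqref{pos}. For this $F$,
\eqref{rho} gives $|\varrho(\ii h)|^2=1+2\kappa h^2+O(h^3)$ with $\kappa>0$.

For large $m$ and $\eta$ in a fixed small disc, $\cM_m(\eta)$ has a simple eigenvalue
$\varrho_m(\eta)$ near one, and its other eigenvalues have modulus below $1/4$. The
functions $\varrho_m$ are real analytic, satisfy $\varrho_m(0)=1$, and converge
uniformly to $\varrho$. We fix $m$ so that $|\varrho_m(\ii h)|^2\ge1+\kappa h^2$ for
small $h$.

Beginning in step one, we use the values $F_j$ as controls in
$n=\lfloor(N-1)/m\rfloor$ periods of $m$ steps. All other controls are zero. Then
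$Y_0=\eins$, and the spectral decomposition of $\cM_m(\ii h)$ gives
\[
y_h(T)=\varrho_m(\ii h)^n\chi(\ii h)+O(2^{-n}).
\]
Here $\chi$ is one of $m$ real analytic functions with $\chi(0)=1$, depending on the
number of remaining steps. Hence $|\chi(\ii h)|^2=1+O(h^2)$ and
$|y_h(T)|^2\ge1+n\kappa h^2-O(h^2)$. The assertion follows from $nh\to T/m$.\qed

\medskip
Problem \eqref{bilinear} is not coercive, so this does not conflict with the
convergence theorem of \cite{LS22}.

\section{Construction of Methods}
\subsection{Algebraically Stable Methods}
Lemma~\ref{LHankel} has a converse. For given nodes and weights, we consider the Hankel
matrices
\[
H_J:=\big(\mu_J(t^{i+l})\big)_{i,l=0}^{k-1}.
\]
By \eqref{mu}, $H_{J+s}$ is congruent to $H_J$. The proof of part b) below follows the
pattern of realization arguments in Nevanlinna--Pick interpolation. The
shift-invariant forms which it uses also appear in \cite[Section~3.1]{Schmitt}.

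\begin{theorem}\label{THankel}
Let $k\ge1$, real nodes $c_1,\ldots,c_s$, and weights $b_i>0$ with sum one be given.
\begin{itemize}
\item[a)] If a locally AN-stable, diagonally implicit method with these nodes and
weights has order $2k-1$, then $H_1,\ldots,H_s$ are positive semidefinite.
\item[b)] If $H_1,\ldots,H_s$ are positive definite, then there is an algebraically
stable, strictly zero-stable, diagonally implicit method \eqref{glm} with these nodes
and weights which has order and stage order $2k$. It stores $2k+1$ values.
\end{itemize}
\end{theorem}
\proof Part a) is trivial for $k=1$. For $k>1$ it is Lemma~\ref{LHankel} with $k-1$ in
place of $k$ and $\gamma=0$, since every index is a cut.

For b), we first construct inner products on $\Pi_{2k}$. For $k\le n\le2k$ let
\[
W_n(\pi,\rho):=\sum_{l=0}^{2n}(-1)^{n-l}\pi^{(l)}(t)\rho^{(2n-l)}(t).
\]
This form is symmetric. It does not depend on $t$, because its derivative telescopes to
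$\pm(\pi\rho^{(2n+1)}+\pi^{(2n+1)}\rho)=0$. On $\Pi_n$ it reduces to
$\pi^{(n)}\rho^{(n)}$. Put
\[
G_J(\pi,\rho):=\mu_J(\pi\rho)+\sum_{n=k}^{2k}\lambda_nW_n(\pi,\rho).
\]
By assumption, $G_1,\ldots,G_s$ are positive definite on $\Pi_{k-1}$. On $\Pi_n$, the
parameter $\lambda_n$ changes only the last diagonal entry in the monomial basis, and
the later parameters have no effect. Choosing $\lambda_k,\ldots,\lambda_{2k}$ large
enough, one after the other, makes these forms positive definite on $\Pi_{2k}$. By
\eqref{mu},
\begin{align}\label{G}
G_j(\pi,\rho)-G_{j-1}(\pi,\rho)=b_j(\pi\rho)'(\tau_j),\qquad
G_{j+s}(\pi,\rho)=G_j\big(\pi(\cdot+1),\rho(\cdot+1)\big).
\end{align}
In particular, all $G_j$ are positive definite. We denote their norms by $\|\cdot\|_j$.

Let $v_j,\hat v_j\in\Pi_{2k}$ represent the independent functionals $\pi(\tau_j)$ and
$\pi'(\tau_j)$ with respect to $G_j$. Put $\vartheta_j=\|v_j\|_j/\|\hat v_j\|_j$ and
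$g_j=v_j+\vartheta_j\hat v_j\ne0$. The two summands have equal norms, so that
$g_j(\tau_j)=\vartheta_jg_j'(\tau_j)=\frac12\|g_j\|_j^2$. Hence
\[
0<\|g_j\|_{j-1}^2=\|g_j\|_j^2-\frac{b_j}{2\vartheta_j}\|g_j\|_j^4,\qquad\mbox{and}\qquad
\sigma_j:=2\vartheta_j-b_j\|g_j\|_j^2>0.
\]
The method carries a polynomial $\pi_j\in\Pi_{2k}$ from stage to stage by
\begin{align}\label{stage}
d_j=hF_j-\pi_{j-1}'(\tau_j),\qquad Y_j=\pi_{j-1}(\tau_j)+\vartheta_jd_j,\qquad
\pi_j=\pi_{j-1}+b_jd_jg_j.
\end{align}
Let $y^{[n]}$ be the coefficient vector of $\pi_{ns}(\cdot+n)$. By the second relation
in \eqref{G}, this is a method \eqref{glm} with constant coefficients. Its matrix $\cA$
is lower triangular with the diagonal entries $\vartheta_i>0$. The first relation in
\eqref{G} and $G_j(\pi,g_j)=\pi(\tau_j)+\vartheta_j\pi'(\tau_j)$ give
\begin{align}\label{energy}
\|\pi_j\|_j^2-\|\pi_{j-1}\|_{j-1}^2&=2hb_jY_jF_j-b_j\sigma_jd_j^2,\\
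\label{mean}
G_j(\pi_j,1)-G_{j-1}(\pi_{j-1},1)&=hb_jF_j.
\end{align}
Summing \eqref{energy} over one step, and over all real components, proves algebraic
stability with $G=G_0$.

In particular, $\cV$ is a contraction, so its eigenvalues of modulus one are
semisimple. For $F=0$, the energy is constant along a corresponding eigenvector. By
\eqref{energy}, all $d_j$ then vanish. Thus $\pi_j=\pi_0$ and $\pi_0'(\tau_j)=0$ for
all $j\ge1$, and $\pi_0$ is constant. This proves strict zero-stability. By
\eqref{mean}, condition \eqref{cons} holds with the given weights, where $\xi$ is the
polynomial $1$ and $\ell\T=G_0(\cdot,1)$.

Finally, if $\pi_0=\pi$ and $hF_j=\pi'(\tau_j)$ for some $\pi\in\Pi_{2k}$, then
$\pi_j=\pi$ and $Y_j=\pi(\tau_j)$. With the scaled Taylor polynomial of degree $2k$ as
starting map, the stages and the new values therefore have defects $O(h^{2k+1})$.
Together with zero-stability, this gives order and stage order $2k$.\qed

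\begin{theorem}\label{Tsharp}
For every $k\ge1$ there is an algebraically stable, strictly zero-stable, diagonally
implicit general linear method of width $k$ with order and stage order $2k$.
\end{theorem}
\proof Let $\mu(\phi)$ be the mean value of $\phi$ over $[-\delta,\delta]$. Let
$x_i,\beta_i$ be the nodes and positive weights of the $k$-point Gauss rule for the
probability measure $\phi\mapsto\int_0^1\mu(\phi(\cdot+t))\,dt$. As $\delta\to0$, the
$x_i$ tend to the Gauss--Legendre nodes. We fix $\delta>0$ so that they lie in $(0,1)$.

We use $s=Mk$ stages which run $M$ times through $x_1,\ldots,x_k$, with the weights
$\beta_i/M$. The width is at most $k$. For $\phi\in\Pi_{2k}$, \eqref{mu} gives
\[
\mu_0\big(\phi(\cdot+1)-\phi\big)=\sum_{i=1}^k\beta_i\phi'(x_i)
=\mu\big(\phi(\cdot+1)-\phi\big).
\]
Hence $\mu_0=\mu$ on $\Pi_{2k-1}$. Each sweep adds the same functional, so that
\[
\mu_J(\phi)=\Big(1-\frac Js\Big)\mu(\phi)+\frac Js\,\mu\big(\phi(\cdot+1)\big)+O(M^{-1})
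\]
on $\Pi_{2k-2}$, uniformly for $0\le J\le s$. The Hankel matrices of these convex
combinations are uniformly positive definite. For large $M$, Theorem~\ref{THankel}b)
yields the method. By Theorem~\ref{Tbarrier}, its width cannot be smaller than $k$.\qed

\subsection{A-Stable Peer Triplets with Increasing Nodes}
We now show that the barrier disappears if only A-stability is required. One may even
keep the nodes and weights of the backward differentiation formulas.

\begin{theorem}\label{Ttriplet}
For every $q\ge2$ there are a stage number $s$ and a Peer triplet with the nodes
$c_i=i/s$ and the following properties.
\begin{itemize}
\item[a)] $K=I/s$, and $A$ is lower triangular with a constant positive diagonal. The
standard method has forward and adjoint local order $2q$.
\item[b)] The standard method is L-stable and strictly zero-stable. Its stability matrix
$(A-zK)^{-1}B$ has at most one nonzero eigenvalue.
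\item[c)] $B_N=B$, the matrices $K_0,K_N$ are diagonal and positive definite, and the
whole triplet has forward and adjoint local order $q$. All eigenvalues of
$K_0^{-1}A_0$ and $K_N^{-1}A_N$ have positive real parts.
\end{itemize}
\end{theorem}
The last property is the condition used in \cite[Section~5.1]{LS22} for the solvability
of the boundary steps.

\medskip
\proof \emph{Step 1: the stability function.}
The Pad\'e approximation $P/Q$ of type $(q-1,q)$ equals $e^z+O(z^{2q})$ and has no
poles in ${\rm Re}\,z\le0$. Moreover, $|Q(\ii y)|^2-|P(\ii y)|^2$ is a positive multiple
of $y^{2q}$, see \cite[Sections~IV.3, IV.4]{HW}. As a function $\hat R$ of
$r=1/(1-z)$, the approximation is analytic near the disc $|r-\frac12|\le\frac12$. It
satisfies $\hat R(0)=0$, and $1-|\hat R(r)|\ge c|1-r|^{2q}$ on the boundary with some
$c>0$.

Write $\hat R$ as a real polynomial plus $r(1-r)^{2q}g(r)$ with analytic $g$. Replace
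$g$ by a Taylor polynomial at $\frac12$ whose error on the disc is below $c$. The
result is a real polynomial $\sum_{i=1}^d\beta_ir^i$, where we may take $d\ge2$. By the
maximum principle,
\[
R(z):=\sum_{i=1}^d\beta_i(1-z)^{-i}=e^z+O(z^{2q})
\]
satisfies $|R(z)|\le1$ for ${\rm Re}\,z\le0$, with strict inequality for
${\rm Re}\,z<0$.

\emph{Step 2: prescribing nodes and weights.}
Let $Z\in\R^{d\times d}$ be the lower shift matrix, and put
\[
\hat D(x)=I-Z-xe_1\beta\T,\qquad v=\big((1-z)I-Z\big)^{-1}e_1,\qquad
\tilde v\T=\frac{\beta\T\big((1-z)I-Z\big)^{-1}}{R'(z)}.
\]
Then $\beta\T v=R(z)$, $\tilde v\T v=1$, and
\begin{align}\label{det}
\det\big(\hat D(x)-zI\big)=(1-z)^d\big(1-xR(z)\big).
\end{align}
We now compute in the local ring $\cO=\R[[z]]/(z^{2q})$ with $x=e^{-z}$. There
$xR(z)=1$, which gives $(\hat D-zI)v=0$ and $\tilde v\T(\hat D-zI)=0$. The vectors
\[
u=\big(e^{zi/d}\big)_{i=1}^d,\qquad \tilde u=d^{-1}\big(e^{-zi/d}\big)_{i=1}^d
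\]
also satisfy $\tilde u\T u=1$. Thus
$\cO^d=\cO v\oplus\ker\tilde v\T=\cO u\oplus\ker\tilde u\T$. Both kernels are free of
rank $d-1\ge1$, since $\tilde v$ and $\tilde u$ each have an invertible entry. Let $X$
map $v$ to $u$, and a basis of the first kernel to a basis of the second. Rescaling one
basis vector gives $\det X=1$, and we have $\tilde u\T X=\tilde v\T$.

By Gaussian elimination over the local ring, $X$ is a product of elementary matrices
$I+\alpha e_ie_j\T$, $i\ne j$. Every $\alpha\in\cO$ is a polynomial in $1-x$, and $x$
is invertible in $\cO$. So $\alpha$ can be represented by a real polynomial in $x$
without constant term. This lifts $X$ to a polynomial matrix $X(x)$ with a polynomial
inverse and $X(0)=I$. The polynomial matrix
\[
D(x):=X(x)\hat D(x)X(x)^{-1}=\sum_{l\ge0}D_lx^l
\]
has $D_0=I-Z$ and satisfies \eqref{det}. Furthermore,
\begin{align}\label{jets}
\big(D(e^{-z})-zI\big)u=O(z^{2q}),\qquad \tilde u\T\big(D(e^{-z})-zI\big)=O(z^{2q}).
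\end{align}

\emph{Step 3: the standard method.}
Put $D_l=0$ for $l<0$. By \eqref{jets}, the doubly infinite block matrix $(D_{n-n'})$
maps the values of any $\pi\in\Pi_{2q-1}$ on the grid $\{j/d\}$ to those of $\pi'$. Its
transpose maps them to those of $-\pi'$. We choose $m\ge\deg D$ and $s=md$, and define
\[
A=\frac1d\big(D_{n-n'}\big)_{n,n'=0}^{m-1},\qquad
B=-\frac1d\big(D_{m+n-n'}\big)_{n,n'=0}^{m-1},\qquad K=\frac1sI.
\]
Rescaling time by $m$ proves a). If $x^m=\lambda\ne0$, the matrix $A-zK-\lambda B$ acts
on the vectors $(x^{-n}y)_{n=0}^{m-1}$ as $d^{-1}(D(x)-\frac zmI)$ acts on $y$.
Multiplying \eqref{det} over the $m$ roots $x$ gives
\[
\det\big(I-\lambda(A-zK)^{-1}B\big)=1-\lambda R(z/m)^m.
\]
Thus the eigenvalues of the stability matrix are $R(z/m)^m$ and $s-1$ zeros. This
proves b).

\emph{Step 4: the boundary weights.}
Let $\psi(\zeta,z)=(e^{\zeta\cc})\T Be^{z(\cc-\eins)}$. We evaluate
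$(e^{\zeta\cc})\T Ae^{z\cc}$ once by \eqref{fwd} and once by \eqref{adj}, with local
order $2q$, and obtain
\[
(e^{z+\zeta}-1)\big(\psi(\zeta,z)-m_0(z+\zeta)\big)=O\big(|z|^{2q}+|\zeta|^{2q}\big).
\]
So the second factor has no Taylor terms of total degree below $2q-1$. This means that
\begin{align}\label{BHankel}
\rho(\cc)\T B\pi(\cc-\eins)=\mu_0(\rho\pi),\qquad\rho,\pi\in\Pi_{q-1}.
\end{align}
For $\phi\in\Pi_{2q-2}$ we require
\begin{align}\label{bweights}
\eins\T K_0\phi'(\cc)=\mu_0\big(\phi(\cdot+1)\big)-\phi(0),\qquad
\eins\T K_N\phi'(\cc)=\phi(1)-\mu_0(\phi).
\end{align}
In each case, we seek diagonal entries $\chi(c_i)/s$ with $\chi\in\Pi_{2q-3}$. Here
$m_0(z)=(z/s)/(1-e^{-z/s})$, so that $\mu_0(\phi)\to\phi(0)$ as $m\to\infty$. Both
linear systems for $\chi$ therefore converge to $\int_0^1\chi\phi'\,dt=\phi(1)-\phi(0)$,
which has the unique solution $\chi=1$. For large $m$, the matrices $K_0,K_N$ thus
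exist and are positive definite. The inner products which they induce on $\Pi_{q-1}$
converge to that of $L^2(0,1)$.

\emph{Step 5: the boundary methods.}
Let $\alpha_0,\alpha_N\in\Pi_{q-1}$ represent evaluation at $0$ and at $1$ in these two
inner products, and put $a=K_0\alpha_0(\cc)$ and $w=K_N\alpha_N(\cc)$. Then
$w\T\pi(\cc)=\pi(1)$. We split $\R^s$ into the space of the vectors $\pi(\cc)$,
$\pi\in\Pi_{q-1}$, and its $K_0$-orthogonal complement. Condition \eqref{fwd}
prescribes the first block column of $K_0^{-1}A_0$, with a vanishing lower block.
Condition \eqref{adj} prescribes the first block row. By \eqref{BHankel}, the two
prescriptions agree in the corner if
\[
\rho(0)\pi(0)+\eins\T K_0(\rho\pi')(\cc)
=\mu_0\big((\rho\pi)(\cdot+1)\big)-\eins\T K_0(\rho'\pi)(\cc),
\]
and this is \eqref{bweights} for $\phi=\rho\pi$. We take the identity as the remaining
diagonal block. Then $K_0^{-1}A_0$ is block triangular, and its corner is the map
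$\pi\mapsto\pi'+\pi(0)\alpha_0$.

In the limit $m\to\infty$, a complex eigenpair $(\lambda,\pi)$ of this map satisfies
\[
2\,{\rm Re}\,\lambda\,\|\pi\|_{L^2}^2=|\pi(0)|^2+|\pi(1)|^2.
\]
If ${\rm Re}\,\lambda=0$, then $\pi(0)=0$ and $\pi'=\lambda\pi$, which forces $\pi=0$.
Hence all eigenvalues have positive real parts in the limit, and also for large $m$.

The matrix $K_N^{-1}A_N\T$ is constructed in the same way, with the $K_N$-orthogonal
complement and with the roles of \eqref{fwd} and \eqref{adj} exchanged. Its corner is
$\rho\mapsto-\rho'+\rho(1)\alpha_N$, and the two prescriptions agree by the second
equation in \eqref{bweights}. The eigenvalue argument carries over by the reflection
$t\mapsto1-t$. Finally, $K_N^{-1}A_N\T$ is similar to $(K_N^{-1}A_N)\T$.\qed

\begin{remark}
The matrix of the form \eqref{BHankel} is the leading square block of the one whose
Hankel structure is needed in \cite[Section~4.1]{LS22} for a diagonal $K_N$. Its
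structure governs the existence of such boundary methods, while Lemma~\ref{LHankel}
ties its sign to AN-stability.
\end{remark}

\section{Examples}
\subsection{Two Stages}
Let $b=(\frac12,\frac12)$, $\cc=(\frac12+\delta,\frac12-\delta)$ and $k=2$. Then
$m_0(z)=z\cosh(\delta z)/(2\sinh(z/2))$, and \eqref{mu} gives
\[
\det H_2=\det H_0=\delta^2-\tfrac1{12},\qquad
\det H_1=\big(\delta+\tfrac12\big)^2-\tfrac1{12}.
\]
The nodes satisfy \eqref{ordered} for $-\frac12\le\delta\le0$. In this range one of the
determinants is negative, in agreement with Theorem~\ref{Tbarrier}. At
$\delta=\sqrt3/6$, the matrix $H_0$ is singular. These are exactly the nodes of the
classical algebraically stable two-stage SDIRK method of order three \cite{HW}. So
semidefiniteness cannot be strengthened in Theorem~\ref{THankel}a). For every
$\delta>\sqrt3/6$, for instance for $\cc=(\frac56,\frac16)$, the recursion
\eqref{stage} gives an algebraically stable two-stage method with order and stage order
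four.

\subsection{The Triplets of Lang and Schmitt}
The standard methods of \texttt{AP4o43bdf} and \texttt{AP4o43dif} in \cite{LS22} have
width one and order four. Hence they are not locally AN-stable, and
Corollary~\ref{Cvalue} applies to both triplets. It also applies to all triplets of
Theorem~\ref{Ttriplet}, although their standard methods are L-stable. The standard
methods of the four A-stable triplets in \cite{LS22} have larger width, but their
negative weights exclude local AN-stability by Lemma~\ref{Lpos}. Any locally AN-stable,
diagonally implicit standard method of order three or more needs both nonnegative
weights and a backward jump.

\section{Summary}
For strictly zero-stable general linear methods, the sequence of the nodes determines
the highest order that is compatible with local AN-stability. This order is twice the
width, whether or not stages are coupled, and additional stages or stored values cannot
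raise it. The Hankel matrices $H_J$ allow nodes and positive weights to be tested before
any other coefficient is computed. For A-stability, neither backward jumps nor negative
weights are necessary at any forward or adjoint order of a Peer triplet, provided that
enough stages are used.

The constructions are existence results. We have not bounded their stage numbers or
coefficients, and we have not tested them numerically. The methods of
Theorem~\ref{Tsharp} are not of the Peer form \eqref{triplet}. The smallest number of
stages of an A-stable triplet with positive weights and given order remains open.

\end{document}
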